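# On the Likelihood Gap between Tree- and DAG-Structured Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many structure learning algorithms for probabilistic circuits (PCs) return trees, although a PC may be any directed acyclic graph (DAG). Yin and Zhao showed that a polynomial-size PC on $n$ variables has an equivalent tree of size $n^{O(\log n)}$. A learner, however, only needs a tree with comparable log-likelihood per variable. We prove that this much weaker goal is just as expensive. For every $\delta>0$ we construct a deterministic PC of size $n^{1+\delta}$ whose distribution has at most $\delta$ bits of entropy per variable, yet every tree of size $n^{c\log n}$, of any depth, has log-loss at least $1-\delta$ bits per variable on it. Here $c>0$ depends only on $\delta$. The uniform distribution has log-loss $1$, so these trees capture almost nothing. Our bound is tight, up to the constant in the exponent, for circuit sizes from nearly linear to exponential. In contrast, polynomial-size trees approximate every structured-decomposable PC to within any constant number of bits per variable.

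## 1 Introduction

Probabilistic circuits, or sum-product networks [19], represent distributions by alternating mixtures and products of independent factors. They answer marginal queries in time linear in their size. A subcircuit may be shared by many parents, but top-down learners such as LearnSPN [9] never create such sharing, and their output is a tree. How much do these learners give up?

Yin and Zhao [26] studied this question for exact representation. They showed that trees of size $n^{O(\log n)}$ suffice for all polynomial-size PCs, and that trees of depth $o(\log n)$ can require super-polynomial size. They asked whether larger depth permits smaller trees.

For exact representation, classical formula lower bounds give a negative answer (Section 1.2). This does not settle what a learner loses, because learned models are compared by log-loss, usually in bits per variable. The classical hard example is a Markov chain. Cutting the chain into short independent pieces gives a small tree that may be far from the chain in total variation, but has almost the same log-loss. If something similar worked for every PC, the restriction to trees would be nearly harmless for density estimation.

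We show that it can be as harmful as possible.

### 1.1 Our Contributions

**Upper Bounds.** We first show that allowing a small loss really does help on the familiar families of circuits. A PC is *structured* if all its products follow one hierarchical partition of the variables. It is *sequential* if it emits one variable at a time, in an order that may depend on its hidden state.

**Theorem 1.1 (Informal).** *Fix $\varepsilon>0$. At a cost of $\varepsilon$ bits per variable, a polynomial-size structured PC can be replaced by a polynomial-size tree, and a polynomial-size sequential PC by a tree of size $n^{O(\log\log n)}$.*

**A Lower Bound.** Our main result is that for general PCs even the largest nontrivial loss does not help.

**Theorem 1.2 (Informal).** *For every $\delta>0$ there are $c>0$ and an explicit distribution on $n$ bits such that:*

- *a deterministic PC of size $n^{1+\delta}$ computes it, with log-loss at most $\delta$ bits per variable;*
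- *every tree PC of size at most $n^{c\log n}$ has log-loss at least $1-\delta$ bits per variable.*

There is no assumption on the depth or determinism of the tree, or on how it partitions the variables. The theorem therefore applies to any learner that builds a tree, however much data it has. For circuits of size $s$ the bound becomes $s^{\Omega(\log(n/\log s))}$, which matches the cost of exact conversion.

The hard distribution hides codewords in blocks of variables. The membership of the blocks is determined by random keys, placed at logarithmically many scales. The DAG reads a new key at each scale, and each split halves the part of every earlier key that still matters. It therefore remembers only a constant number of keys' worth of information.

A tree cannot forget in this way, since a node determines the scopes of all its ancestors. We show that a fixed chain of scopes is very unlikely to fit the keys at a constant fraction of the scales. Hence a small tree scatters almost every block into fragments, and each fragment looks uniform.

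### 1.2 More Related Work

The quasi-polynomial conversion goes back to Hyafil [11] and Valiant et al. [24]. Raz and Yehudayoff [21] treated multilinear circuits, and [26] adapted their argument to PCs. The lower bound in [26] uses Fournier et al. [8].

For exact computation, $n^{\Omega(\log n)}$ bounds are known for monotone formulas computing iterated matrix products [22, 23]. They are also known for multilinear formulas against multilinear circuits [20] and branching programs [6]. Hrubeš and Yehudayoff [10] separated monotone branching programs from circuits. These results do not give a loss that is linear in $n$. Indeed, Theorem 1.1 shows that no Markov chain or nonnegative read-once branching program can serve as the example in Theorem 1.2. To our knowledge, no super-polynomial separation of trees from DAGs was known for any constant loss per variable.

Lower bounds for approximation are known in other settings. Aaronson [1] studied tree representations of quantum states, de Colnet and Mengel [5] studied logical circuits, and Leland and Choi [14] studied deterministic PCs in total variation. Zhu, Ren and Liu [28] separate PCs from sums of tree tensor networks in total variation. Le [13] gives a family on which polynomial-size PCs have total variation error tending to one but vanishing KL divergence per variable, which illustrates the difference between the two measures.

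Several of our ingredients have precedents. Union bounds over root-to-node paths appear in [20, 6], auxiliary variables that select a matching in [28], and linear codes as hard instances in [1, 5]. The sequential upper bound uses the random-order and telescoping ideas of [3, 7].

## 2 Preliminaries

**Notation.** Variables are Boolean and logarithms have base two. We write $x_S$ for the restriction of an assignment $x$ to a set $S$ of variables.

**Probabilistic Circuits.** A PC is a rooted DAG whose leaves are indicators $x_i$ or $\bar x_i$ and whose other nodes are sums and products. The scope $\operatorname{sc}(v)$ is the set of variables below $v$. As in [26], all PCs are *smooth* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes).

The weights at each sum are positive and add to one, which loses no generality [27]. Thus each node $v$ computes a distribution $P_v$ on its scope. We identify a PC with the distribution at its root. Size is the number of nodes and edges. Products have two children; a wider product abbreviates a binary tree of products, which changes the size by a constant factor.

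**Definition 2.1.** A PC is

- a *tree* if every node has at most one parent;
- *deterministic* if the children of each sum have disjoint supports;
- *structured* if there is a binary tree with the variables as leaves (a *vtree*) such that the children of every product have the scopes of two siblings in the vtree;
- *sequential* if every product has a child whose scope is a single variable.

Marginals and conditionals of a PC are computed by PCs of no larger size: substitute constants for the relevant leaves, absorb them into the weights, and renormalize. This takes trees to trees.

**Log-Loss.** For a data distribution $\mu$ and a model $Q$ on $n$ variables, put
$$\mathcal L_\mu(Q)=\frac1n\,\mathbb E_{x\sim\mu}\log\frac1{Q(x)}.$$
The uniform model has log-loss $1$, and $\mathcal L_\mu(Q)-\mathcal L_\mu(\mu)=\mathrm{KL}(\mu\|Q)/n$.

**Parse Trees and Partial Derivatives.** To sample from a PC, start at the root, follow one edge at each sum according to the weights, and follow both edges at each product. The visited nodes form a *parse tree*, whose leaves give the sample.

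Let $w$ be a descendant of $v$ with smaller scope. Write $P_{v,w}$ for the law of the variables in $\operatorname{sc}(v)\setminus\operatorname{sc}(w)$, given that the parse tree contains $v$ and $w$. Under this conditioning those variables are independent of all the others. Likewise, given that the parse tree contains $v$, the variables in $\operatorname{sc}(v)$ have law $P_v$ and are independent of the others.

Up to normalization, $P_{v,w}$ is the partial derivative $\partial_wf_v$ of [21, 26]. It has a PC no larger than the original. To obtain it, delete from each sum above $w$ the children that cannot reach $w$, replace $w$ by $1$, and renormalize.

## 3 Upper Bounds for Structured and Sequential Circuits

Throughout this section $n\ge2$ and $0<\varepsilon\le1/2$.

**Theorem 3.1.** *For every structured PC $P$ of size $s$ there is a tree $Q$ of size $s^{O(\log(1/\varepsilon))}$ with $P(x)\le2^{\varepsilon n}Q(x)$ for all $x$. In particular, $\mathcal L_\mu(Q)\le\mathcal L_\mu(P)+\varepsilon$ for every $\mu$.*

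**Theorem 3.2.** *For every sequential PC $P$ of size $s$ and every $\mu$, there is a tree $Q$ of size $s^{O(\varepsilon^{-1}\log(\varepsilon^{-1}\log n))}$ with $\mathcal L_\mu(Q)\le\mathcal L_\mu(P)+\varepsilon$.*

Theorem 3.2 and the next two lemmas are proved in Appendix A. The first lemma is the classical conversion [11, 21, 26], stopped once tables become small.

**Lemma 3.3.** *A PC of size at most $s$, where $s\geq 2$, on $m$ variables has an equivalent tree of size $s^{O(\log(2+m/\log s))}$.*

The second is a version of the standard decomposition of a tree into small clusters. The lower bound will use it too.

**Lemma 3.4.** *Give the leaves of a rooted binary tree nonnegative weights with total $W$, and let $0<\lambda<W$. Write $\Lambda(a)$ for the set of leaves below $a$, and call $a$ heavy if $\Lambda(a)$ has weight greater than $\lambda$. The leaves that are not heavy can be partitioned into at most $4W/\lambda$ sets, each of weight at most $2\lambda$. Each set has the form $\Lambda(b)$ or $\Lambda(a)\setminus\Lambda(b)$, where $b$ is heavy and $a$ is an ancestor of $b$.*

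### 3.1 Construction of the Polynomial-Size Tree

*Proof of Theorem 3.1.* Let $\lambda=8\log s/\varepsilon$. If $n\le\lambda$, apply Lemma 3.3. Otherwise apply Lemma 3.4 to the vtree with unit weights. No leaf is heavy, so the variables are partitioned into at most $4n/\lambda$ sets of size at most $2\lambda$.

Fix one such set $S$. A parse tree contains exactly one non-sum node for each node of the vtree. Let $Z$ record these nodes at the one or two vtree nodes that define $S$. Then $Z$ takes at most $s^2$ values. Given $Z$, the variables in $S$ are independent of the others and have a law of the form $P_v$ or $P_{v,w}$.

Let $Q_S$ be the uniform mixture of these laws. For any set $S'$ disjoint from $S$, and any $x$ in the support of $P$,
$$P(x_S\mid x_{S'})=\sum_z\Pr[Z=z\mid x_{S'}]\,P(x_S\mid Z=z)\le s^2Q_S(x_S).$$
Put $Q=\prod_SQ_S$. The chain rule gives $P(x)\le s^{8n/\lambda}Q(x)=2^{\varepsilon n}Q(x)$.

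Each component of $Q_S$ has a PC of size at most $s$ on at most $2\lambda$ variables. By Lemma 3.3 it has a tree of size $s^{O(\log(1/\varepsilon))}$. There are at most $ns^2\le s^3$ components in total. ∎

## 4 An Unconditional Lower Bound

**Theorem 4.1.** *For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $s$ with $n^{1+\delta}\le s\le2^{cn}$. There is a distribution $P$ on $\{0,1\}^n$ such that:*

1. *$P$ is computed by a deterministic PC of size at most $s$;*
2. *$P$ is uniform on at most $2^{\delta n}$ points, so $\mathcal L_P(P)\le\delta$;*
3. *every tree PC $Q$ of size at most $s^{c\log(n/\log s)}$ has $\mathcal L_P(Q)\ge1-\delta$.*

Fix $0\le\varepsilon<1$ and take $\delta<(1-\varepsilon)/2$. Together with Lemma 3.3, the theorem shows that in this range of $s$ the worst-case tree size needed to achieve $\mathrm{KL}(P\|Q)\le\varepsilon n$ is
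$$s^{\Theta(\log(n/\log s))}.$$

The upper bounds transfer the result to other model classes.

**Corollary 4.2.** *Take $\delta\le1/2$ and $s=n^{1+\delta}$ in Theorem 4.1. For some $c'>0$, we have $\mathcal L_P(Q)\ge1-2\delta$ whenever $Q$ is either*

1. *a tree whose leaves are structured PCs, each with its own vtree, of total size at most $n^{c'\log n}$; or*
2. *a sequential PC of size at most $n^{c'\log n/\log\log n}$.*

*Proof.* In the first case, apply Theorem 3.1 with $\varepsilon=\delta$ to each leaf with at least two variables. By induction up the tree, the old value of each node $v$ is at most $2^{\delta|\operatorname{sc}(v)|}$ times its new value. In the second case, apply Theorem 3.2 with $\mu=P$ and $\varepsilon=\delta$. For small $c'$, Theorem 4.1 applies to the resulting tree. ∎

Theorem 4.1 follows by taking independent copies of the distribution in the next proposition (Appendix B.3).

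**Proposition 4.3.** *For every $\delta\in(0,1)$ there are $C,k_0\ge1$ and $\gamma>0$ with the following property. For every $k\ge k_0$ and every power of two $g\ge Ck$, there is a distribution $P_{k,g}$ on $n$ variables, where $kg2^k\le n\le2kg2^k$, such that:*

1. *it has a deterministic PC of size at most $2^{Cg}$;*
2. *it is uniform on at most $2^{\delta n}$ points;*
3. *every tree PC $Q$ of size at most $2^{\gamma gk}$ satisfies*
$$\Pr_{x\sim P_{k,g}}\big[Q(x)>2^{-(1-\delta)n}\big]\le2^{-\gamma gk}.$$

### 4.1 Construction of the Hard Distribution

A *switching network* of depth $D$ on a set of $g$ points is a sequence of $D$ matchings on that set. A *key* $\xi$ has one bit for each edge of each matching. It defines a permutation $\sigma_\xi$: go through the matchings in order, and swap the endpoints of every edge whose bit is $1$. A key has at most $Dg/2$ bits. As the key varies, each point has at most $2^D$ possible images.

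**Lemma 4.4.** *For every $\theta\in(0,1)$ there is $D$ such that, for every $g\ge2$, some switching network of depth $D$ on $g$ points has the following property. For all sets of points $A,B$ and a uniform key $\xi$,*
$$\Pr\Big[|\sigma_\xi(A)\cap B|>\frac{|A||B|}{g}+\theta g\Big]\le2^{-\theta^2g/D}.$$

The proof, in Appendix B.1, builds the network from an expander.

**Constants.** Given $\delta$, make the following choices in order.

- Choose $\eta\in(0,1/2)$ with binary entropy $h_2(\eta)<\delta/2$.
- Choose an integer $r$ such that $\beta=1/r$ satisfies $2\beta+6\beta/\eta\le\delta$.
- Put $\theta=\beta^2/4$, and take $D$ from Lemma 4.4.
- Put $\kappa=\theta^2/D$ and $\gamma=\kappa\beta^2/8$.
- Take $C$ sufficiently large, and then $k_0$ sufficiently large.

From now on $k\ge k_0$ and $g=2^\ell\ge Ck$. Fix the network of Lemma 4.4 on $\{0,1\}^\ell$.

**The Code.** Fix a linear code $\mathcal C\subseteq\mathbb F_2^k$ of dimension at most $\delta k/2$, such that every set of at most $\eta k$ coordinates of a uniform codeword is uniformly distributed.

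Varshamov's greedy argument [25] provides one. Choose the $k$ columns of a generator matrix from $\mathbb F_2^{\lfloor\delta k/2\rfloor}$, each time avoiding all sums of fewer than $\eta k$ earlier columns. There are at most $2^{h_2(\eta)k}$ such sums, so this is possible for large $k$. Any set of at most $\eta k$ columns is then linearly independent.

**The Variables.** An *address* is a string $p\in\{0,1\}^{k+\ell}$, and a *slot* is an index $j\in\{0,\dots,k-1\}$. There are $N=g2^k$ addresses. The variables are

- a *data variable* $X_{j,p}$ for each slot $j$ and address $p$;
- the bits of a key $\xi_u$ for each binary string $u$ of length less than $k$.

There are $kN$ data variables and at most $DN\le\beta kN$ key bits. Hence $kN\le n\le2kN$.

For a slot $j$, write an address as $p=uwz$ with $|u|=j$ and $|w|=\ell$. We call $w$ its *$j$-th window*. The keys define a permutation of the addresses,
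$$\pi_j(uwz)=u\,\sigma_{\xi_u}(w)\,z.$$
Let $Y_j(p)$ denote the variable $X_{j,\pi_j(p)}$. The *block* of $p$ is $(Y_0(p),\dots,Y_{k-1}(p))$. For every value of the keys, the $N$ blocks partition the data variables.

**The Distribution.** To sample from $P_{k,g}$, choose the keys uniformly, and then fill the blocks with independent uniform codewords of $\mathcal C$.

This distribution is uniform on at most $2^{\beta kN+\delta kN/2}\le2^{\delta n}$ points, which is part 2 of Proposition 4.3. Part 1 is the next lemma, proved in Appendix B.2.

**Lemma 4.5.** *$P_{k,g}$ has a deterministic PC of size at most $2^{Cg}$.*

### 4.2 Small Trees Scatter the Blocks

Fix a tree PC $Q$ of size $T\le2^{\gamma gk}$. Call a node *small* if its scope has at most $gk$ variables, and *large* otherwise. The root is large.

A *truncated parse tree* $t$ is formed like a parse tree, except that we stop at small nodes. The nodes where we stop form its *frontier*. Their scopes, called *regions*, partition the variables. Let $Q_t$ be the product of the distributions at the frontier. Then $Q$ is a convex combination of the $Q_t$, so
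$$Q(x)\le\max_tQ_t(x).\tag{1}$$

**Lemma 4.6.** *There are at most $2^{\gamma n}$ truncated parse trees.*

*Proof.* The lowest large nodes of $t$ have disjoint scopes, so there are at most $n/(gk)$ of them. They determine $t$. Indeed, the other large nodes of $t$ are their ancestors in $Q$, and the frontier consists of the small children of the large product nodes of $t$. The count is therefore at most $T^{n/(gk)}\le2^{\gamma n}$. ∎

We will show that, for almost all keys, every truncated parse tree puts most pairs of variables from a common block into different regions.

**Fibers.** The *$j$-fiber* $F_j(p)$ is the set of $g$ addresses that agree with $p$ outside the $j$-th window. For each $j$, the $j$-fibers partition the addresses, and $\pi_j$ permutes each of them.

Fix a *reference slot* $i$. For a $j$-fiber $F$ with $j\ne i$, and a set $S$ of variables, put
$$A_S=\{p\in F:Y_i(p)\in S\},\qquad B_S=\{p\in F:X_{j,p}\in S\}.$$
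The number of $p\in F$ for which $S$ contains both $Y_i(p)$ and $Y_j(p)$ is $|\pi_j(A_S)\cap B_S|$. We say that $S$ is *aligned on $F$* if this number exceeds $|A_S||B_S|/g+\theta g$.

For a node $v$ of $Q$, let $\mathcal S(v)$ consist of the sets $\operatorname{sc}(b)$ and $\operatorname{sc}(a)\setminus\operatorname{sc}(b)$, where $a$ lies above $b$ on the path from the root to $v$, endpoints included. This path is unique because $Q$ is a tree. It carries at most $n$ distinct scopes, so $|\mathcal S(v)|\le n^2$.

Call a slot $j\ne i$ *exceptional for $(v,i,p)$* if some set in $\mathcal S(v)$ is aligned on $F_j(p)$, with reference slot $i$. Call the keys *typical* if every triple $(v,i,p)$ has at most $\beta^2k$ exceptional slots.

**Lemma 4.7.** *Uniform keys are typical with probability at least $1-2^{-2\gamma gk}$.*

*Proof.* Fix $(v,i,p)$ and condition on all keys $\xi_u$ with $|u|=i$. This fixes $\pi_i$. It therefore fixes $A_S$ and $B_S$ for every $S\in\mathcal S(v)$ and every fiber.

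Whether $j$ is exceptional now depends only on the key indexed by the first $j$ bits of $p$. These keys are independent for different $j$. By Lemma 4.4, each slot is exceptional with probability at most $n^22^{-\kappa g}$. Since $\log n\le2k+\log g$ and $g\ge Ck$, this is at most $2^{-\kappa g/2}$ for large $C$.

The probability of more than $\beta^2k$ exceptional slots is thus at most
$$2^k\,2^{-\kappa\beta^2gk/2}=2^k\,2^{-4\gamma gk}.$$
There are at most $Tn$ triples. We have $T\le2^{\gamma gk}$, and $n2^k\le2^{\gamma gk}$ for large $k$. A union bound completes the proof. ∎

Alignment is informative only when a fiber is divided among many regions. The next lemma shows that this is the usual situation. Put $\tau=\lceil\log(2k/\beta^2)\rceil$. We have $\tau\le\ell$ once $C\ge4/\beta^2$, and $4\tau+1\le\beta k$ for large $k$.

**Lemma 4.8.** *Let $U$ be a set of at most $gk$ addresses. At most $4\tau|U|$ pairs $(p,j)$ satisfy $p\in U$ and $|U\cap F_j(p)|>\beta g$.*

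*Proof.* Call a fiber *full* if it contains more than $\beta g$ points of $U$. Let $m(p)$ be the number of full fibers through $p$, and put $M=\sum_{p\in U}m(p)$. We must bound $M$, and may assume $M>0$. There are at most $M/(\beta g)$ full fibers.

The quantity $\sum_{p\in U}m(p)^2$ is the sum of $|U\cap F\cap F'|$ over ordered pairs consisting of a full $j$-fiber $F$ and a full $j'$-fiber $F'$. Pairs with $|j-j'|<\tau$ contribute at most $2\tau M$, because each point lies in one fiber for each slot. If $|j-j'|\ge\tau$, the two windows share at most $\ell-\tau$ positions, so $|F\cap F'|\le g2^{-\tau}$.

By the Cauchy–Schwarz inequality,
$$\frac{M^2}{|U|}\le2\tau M+\frac{M^2}{\beta^2g\,2^\tau}\le2\tau M+\frac{M^2}{2gk}\le2\tau M+\frac{M^2}{2|U|}.$$
Hence $M\le4\tau|U|$. ∎

**Lemma 4.9 (Scattering).** *Suppose the keys are typical. For every truncated parse tree $t$ and every slot $i$, at most $5\beta kN$ pairs $(p,j)$ have $Y_i(p)$ and $Y_j(p)$ in the same region.*

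*Proof.* Let $v(p)$ be the frontier node whose region contains $Y_i(p)$. We first discard two groups of pairs.

Call $(p,j)$ *dense* if more than $\beta g$ addresses $p'\in F_j(p)$ have $v(p')=v(p)$. The sets $\{p:v(p)=v\}$ partition the addresses and have size at most $gk$. By Lemma 4.8 there are at most $4\tau N$ dense pairs. Together with the $N$ pairs having $j=i$, they number at most $\beta kN$.

Call $(p,j)$ *exceptional* if $j$ is exceptional for $(v(p),i,p)$. Since the keys are typical, there are at most $\beta^2kN$ such pairs. Call a $j$-fiber *bad* if $(p,j)$ is exceptional for more than $\beta g$ of its $g$ addresses $p$. At most $\beta kN$ pairs $(p,j)$ have $F_j(p)$ bad.

Now fix a $j$-fiber $F$ with $j\ne i$ that is not bad. Contract the sum nodes of $t$ to obtain a binary tree whose leaves are the frontier nodes. Give a leaf $v$ the weight $|\{p\in F:v(p)=v\}|$. Apply Lemma 3.4 with $W=g$ and $\lambda=\beta g$, and take the union of the regions in each part.

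This gives at most $4/\beta$ disjoint sets $S$ of variables, each with $|A_S|\le2\beta g$. If $p\in F$ and $(p,j)$ is not dense, the whole region of $v(p)$ lies in one of these sets.

We claim that none of them is aligned on $F$. Each has the form $\operatorname{sc}(b)$ or $\operatorname{sc}(a)\setminus\operatorname{sc}(b)$, where more than $\beta g$ addresses $p\in F$ have $v(p)$ at or below $b$. Since $F$ is not bad, $(p,j)$ is not exceptional for one of these addresses. For that address, $S\in\mathcal S(v(p))$ and $F=F_j(p)$. This proves the claim.

The sets $B_S$ are disjoint subsets of $F$. So the number of $p\in F$ for which $(p,j)$ is not dense, and $Y_i(p),Y_j(p)$ share a region, is at most
$$\sum_S\Big(\frac{|A_S||B_S|}{g}+\theta g\Big)\le2\beta\sum_S|B_S|+\frac{4\theta g}{\beta}\le3\beta g.$$
There are $kN/g$ fibers, so these pairs number at most $3\beta kN$. Adding the two discarded groups gives $5\beta kN$. ∎

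### 4.3 From Scattering to Likelihood

*Proof of Proposition 4.3.* Only part 3 remains. Fix typical keys and a truncated parse tree $t$. By Lemma 4.9, at most $5\beta k^2N$ triples $(p,i,j)$ have $Y_i(p)$ and $Y_j(p)$ in the same region.

Color the regions independently and uniformly with $r$ colors. Variables in different regions receive the same color with probability $\beta$. We can therefore fix a coloring in which at most $6\beta k^2N$ triples have $Y_i(p)$ and $Y_j(p)$ of the same color. This coloring depends only on $t$ and the keys.

Call a data variable *crowded* if more than $\eta k$ variables of its block have its color. There are at most $(6\beta/\eta)kN$ crowded variables. Let $V_a$ be the set of all variables of color $a$, and let $m_a$ be the number of data variables in $V_a$ that are not crowded. Since there are at most $\beta n$ key bits,
$$\sum_{a=1}^rm_a\ge(1-\beta-6\beta/\eta)\,n.\tag{2}$$

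The $m_a$ uncrowded data variables of color $a$ meet each block in at most $\eta k$ positions. By the choice of $\mathcal C$ and the independence of the blocks, they are jointly uniform given the keys. Every assignment to $V_a$ therefore has conditional probability at most $2^{-m_a}$.

Each $V_a$ is a union of regions, so $Q_t(x)=\prod_aq_a(x_{V_a})$ for some distributions $q_a$. At most $2^{m_a-\beta^2n}$ assignments to $V_a$ have $q_a>2^{-m_a+\beta^2n}$. Their total conditional probability is at most $2^{-\beta^2n}$.

Hence, except with conditional probability $r2^{-\beta^2n}$, inequality (2) gives
$$Q_t(x)\le2^{-\sum_am_a+r\beta^2n}\le2^{-(1-2\beta-6\beta/\eta)n}\le2^{-(1-\delta)n}.$$

Take a union bound over $t$ using Lemma 4.6, apply (1), and add the probability that the keys are not typical. For large $k$ we obtain
$$\Pr\big[Q(x)>2^{-(1-\delta)n}\big]\le2^{-2\gamma gk}+r\,2^{(\gamma-\beta^2)n}\le2^{-\gamma gk},$$
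because $\beta^2\ge8\gamma$ and $n\ge gk$. ∎

## 5 Conclusion

The quasi-polynomial cost of turning a DAG into a tree cannot be avoided by accepting a worse likelihood. For some PCs of nearly linear size, a tree needs size $n^{\Omega(\log n)}$ just to gain a constant number of bits per variable over the uniform model. For structured PCs the same cost drops to a polynomial once a small loss is allowed. The likelihood advantage of DAGs thus depends on reusing subcircuits across different partitions of the variables.

Our separation is asymptotic, and we have not optimized its constants. Two questions remain open. We do not know whether the $\log\log n$ in Theorem 3.2 is necessary. We also use nonnegative weights in (1), and do not know whether trees with negative weights obey the same lower bound.

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.3

We use a balanced product decomposition, as in [11, 16, 21]. Suppose $m\ge2$. Every parse tree contains exactly one product node $w$ with more than $m/2$ variables whose children $w_1,w_2$ each have at most $m/2$ variables. Conditioning on this node gives
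$$P=\sum_w\Pr[w]\,P_{\mathrm{root},w}\,P_{w_1}P_{w_2}.$$
The factor $P_{\mathrm{root},w}$ is omitted when $w$ has full scope.

There are at most $3s$ factors. Each has a PC of size at most $s$ on at most $m/2$ variables. Expand them recursively until at most $\log s$ variables remain, and then use tables of size $O(s\log s)$. There are $O(\log(2+m/\log s))$ rounds, each multiplying the size by $O(s)$. ∎

### A.2 Proof of Lemma 3.4

The heavy nodes form a subtree containing the root. It has $h<W/\lambda$ lowest nodes. It splits into at most $2h-1$ downward paths, such that the last node of a path has zero or two heavy children and every other node has exactly one.

Along each path, consider the non-heavy children of all nodes but the last. Group them into consecutive runs, closing a run as soon as its weight exceeds $\lambda$. Each run has weight at most $2\lambda$. Its leaves form a set $\Lambda(a)\setminus\Lambda(b)$, with $a$ and $b$ on the path. There are fewer than $W/\lambda$ closed runs, and at most one other run per path.

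Every remaining non-heavy leaf lies below a lowest heavy node $b$ that is internal. Neither child of $b$ is heavy, so $\Lambda(b)$ has weight at most $2\lambda$. Add these sets. The total is at most $W/\lambda+(2h-1)+h\le4W/\lambda$. ∎

### A.3 Proof of Theorem 3.2

The tree will recursively guess the set of variables emitted in the lower half of a time interval. Approximate guesses suffice, and each can be described briefly relative to the preceding one.

**Setup.** Put $m=\lceil\log n\rceil$ and $d=\lceil\log((m+1)/\varepsilon)\rceil\ge2$. Let $L$ be the least power of two with $L\ge\log s/\varepsilon$. If $n\le L$, use a table for $P$. Assume $n>L$.

A parse tree of $P$ has product nodes $v_n,\dots,v_2$ with $|\operatorname{sc}(v_t)|=t$. Let $v_1$ be the leaf reached through the first child of $v_2$. Put $S_t=\operatorname{sc}(v_t)$, with $S_t=\emptyset$ for $t\le0$ and $S_t=S_n$ for $t>n$. Then $|S_t\triangle S_{t'}|\le|t-t'|$.

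The sequence $v_n,\dots,v_1$ is a Markov chain. The variable in $S_t\setminus S_{t-1}$ is emitted from $v_t$, and we say that it has *position* $t$.

Let $\mathcal F$ consist of the scopes of $P$ and the empty set, so $|\mathcal F|\le s$. Write
$$\mathcal B(S,\rho)=\{S'\in\mathcal F:|S\triangle S'|\le\rho\}.$$
Choose independently a uniform ordering of $\mathcal F$ and a uniform shift $z\in\{0,\dots,2^m-1\}$. Repeatedly halve the interval $(-z,2^{m+1}-z]$ until the pieces have length $L$. Call the final pieces *bottom* intervals and the others *inner* intervals. There are at most $8n/L$ intervals in all.

**Short Descriptions.** Fix a parse tree. Let $I$ be an inner interval of length $2^i$ with midpoint $t$. Define $K_I$ to be the first member of $\mathcal B(S_t,2^{i-d})$ in the ordering.

The *list* of $I$ is $\mathcal B(K_{I'},2^{i+1})$ if $I$ has a parent $I'$, and is $\mathcal F$ otherwise. In the first case,
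$$|K_{I'}\triangle S_t|\le2^{i+1-d}+2^{i-1}\le2^i.$$
In both cases the list therefore contains $\mathcal B(S_t,2^{i-d})$ and is contained in $\mathcal B(S_t,2^{i+2})$. Let $\rho_I$ be the rank of $K_I$ in its list.

The first of $M'$ marked items among $M$ randomly ordered items has expected rank $(M+1)/(M'+1)\le M/M'$. Put $\varphi_t(i)=\log|\mathcal B(S_t,2^i)|$. For a fixed shift, Jensen's inequality gives
$$\mathbb E\log\rho_I\le\varphi_t(i+2)-\varphi_t(i-d).$$

Fewer than $6n$ integers can be midpoints. Each is the midpoint of an interval of length $2^i$ with probability at most $2^{1-i}$. The function $\varphi_t$ is nondecreasing with values in $[0,\log s]$, so the sum over $i$ telescopes:
$$\mathbb E\sum_{I\text{ inner}}|I|\log\rho_I\le12n(d+2)\log s.$$

Put $H=12(d+2)\log s/\varepsilon$. Call an inner interval *abandoned* if the product of its rank and those of its ancestors exceeds $2^H$, and it is maximal with this property. By Markov's inequality, the abandoned intervals have expected total length at most $\varepsilon n$.

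**The Tree.** Let $Z$ record $v_t$ for all endpoints $t\in[1,n]$ of bottom intervals. Given $Z$, the sets of variables $S_b\setminus S_a$ belonging to different bottom intervals $(a,b]$ are independent. The law for one interval depends on at most two entries of $Z$, so there are at most $s^2$ *candidate laws* for it.

We build $Q$ from $P$, the shift and the ordering. A recursive call receives an interval $I$, a set $R$ of variables, and the ranks guessed at the ancestors of $I$. These ranks determine the list of $I$. The first call receives the top interval and all variables. A call with $R=\emptyset$ returns the constant $1$, which is omitted.

- If $I$ is inner, return a uniform mixture. One component is the uniform distribution on $R$. There is one further component for each $K$ in the list whose rank keeps the product of ranks at most $2^H$. It is the product of the calls on the lower half of $I$ with $R\cap K$, and on the upper half with $R\setminus K$.
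- If $I$ is a bottom interval, return a uniform mixture over its candidate laws. Marginalize each law to those of its variables that lie in $R$, and make the other variables of $R$ independent and uniform.

The number of sequences of $h$ positive integers with product at most $2^H$ is at most $2^{2H}(\sum_{\rho\geq1}\rho^{-2})^h\le2^{2H+h}$. Here $h\le m+1$. Using tables for the candidate laws, $Q$ has size $2^{2H+L}\operatorname{poly}(s)=s^{O(d/\varepsilon)}$.

**The Loss.** Given a parse tree of $P$, follow its ranks $\rho_I$ in $Q$. Choose the uniform component at abandoned intervals and the true candidate law at bottom intervals.

Call a variable *lost* if it does not reach the bottom interval containing its position. Either its position lies in an abandoned interval, or it belongs to $K_I\triangle S_t$ for an inner interval $I$ with midpoint $t$. The number $J$ of lost variables therefore satisfies, for every fixed parse tree,
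$$\mathbb E J\le\varepsilon n+(m+1)2^{m+1-d}\le5\varepsilon n.$$

Every mixture in $Q$ has at most $s^2$ components, and marginalizing or omitting a factor cannot decrease its value. Hence
$$Q(x)\ge s^{-16n/L}\,2^{-J}P(x\mid Z)\ge2^{-16\varepsilon n-J}P(x\mid Z).$$

We may assume that $\mathcal L_\mu(P)$ is finite. Draw $x\sim\mu$, and then a parse tree from its posterior given $x$, independently of the shift and ordering. For fixed $x$ and shift, $\mathbb E\log P(x\mid Z)-\log P(x)$ is the KL divergence of the posterior of $Z$ from its prior. It is therefore nonnegative [4].

Taking expectations gives $\mathbb E\,\mathcal L_\mu(Q)\le\mathcal L_\mu(P)+21\varepsilon$. Fix a shift and an ordering that achieve this bound, and replace $\varepsilon$ by $\varepsilon/21$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.4

We use two standard results.

- **Expanders** [12, 2]. There are constants $\Delta$ and $\alpha>0$ such that, for every $g\ge2$, there is an explicit graph on $g$ vertices, of maximum degree at most $\Delta$, with $\sum_{xy\in E}(f(x)-f(y))^2\ge\alpha\|f\|_2^2$ whenever $\sum_xf(x)=0$.
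- **Bounded differences** [17]. Suppose a function of $b$ independent bits changes by at most $1$ when one bit is flipped. Then it exceeds its mean by $y$ or more with probability at most $e^{-2y^2/b}$.

Partition the edges of the expander into $d\le2\Delta$ matchings $M_1,\dots,M_d$. Let $\Pi_i$ average a vector across each edge of $M_i$. This is an orthogonal projection that fixes constant vectors.

For a vector $f=f_0$ with zero sum, put $f_i=\Pi_if_{i-1}$ and
$$e=\|f\|_2^2-\|f_d\|_2^2=\sum_{i=1}^d\|f_i-f_{i-1}\|_2^2.$$
Since $f_i$ lies in the range of $\Pi_i$,
$$\frac12\sum_{xy\in M_i}(f(x)-f(y))^2=\|f-\Pi_if\|_2^2\le\|f-f_i\|_2^2\le de.$$
Summing over $i$ gives $e\ge\alpha\|f\|_2^2/(2d^2)$.

Repeat the sequence of matchings a number of times depending only on $\theta$, until the product $\Pi$ of all the projections has norm at most $\theta/2$ on zero-sum vectors. Pad with empty matchings so that the depth $D$ does not depend on $g$. This is the network.

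The layers use independent bits, so the expected indicator vector of $\sigma_\xi(A)$ is $\Pi\mathbf 1_A$. It follows that
$$\mathbb E|\sigma_\xi(A)\cap B|\le\frac{|A||B|}{g}+\frac{\theta g}{2}.$$
Flipping one key bit replaces at most one element of $\sigma_\xi(A)$ by another. The bounded differences inequality, with $b\le Dg/2$ and $y=\theta g/2$, gives the bound $\exp(-\theta^2g/D)\le2^{-\theta^2g/D}$. ∎

### B.2 Proof of Lemma 4.5

Let $u$ be a string of length $h\le k$. A *state at $u$* is a possible tuple of restrictions of $\pi_0,\dots,\pi_{h-1}$ to the addresses beginning with $u$.

For $j<h$, all these addresses use the same key in $\pi_j$. Their $j$-th windows take $\max(1,g/2^{h-j})$ values, and the restriction of $\pi_j$ is determined by the images of those values. Each value has at most $2^D$ possible images. Since
$$\sum_{j<h}\max(1,g/2^{h-j})\le g+k\le2g,$$
there are at most $2^{2Dg}$ states at $u$.

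Create one node for each string $u$ and each state at $u$. Its scope consists of the keys whose indices begin with $u$, together with all $Y_j(p)$ for which $p$ begins with $u$.

This scope is determined by $u$ and the state. For $j<h$, the state names the variables. For $j\ge h$, the permutation $\pi_j$ preserves the first $h$ bits, so the variables are exactly the $X_{j,p}$ with $p$ beginning with $u$.

Define the nodes as follows.

- If $h=k$, the state specifies the $g$ blocks whose addresses begin with $u$. The node is the product, over these blocks, of the uniform sum over codewords of $\mathcal C$. Each codeword is a product of $k$ indicators.
- If $h<k$, the node is a uniform sum over the values of $\xi_u$. The current state and the value of $\xi_u$ determine states at $u0$ and $u1$. The corresponding summand is the product of the indicators of that value and the nodes for those two states.

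The sums are smooth by the description of the scopes. They are deterministic because their children fix different keys or different codewords. The products are decomposable because every $\pi_j$ is a permutation.

The node for the empty string generates each key uniformly and each block as an independent uniform codeword, so it computes $P_{k,g}$. As $k\le g$, the size is
$$O\Big(2^k\,2^{2Dg}\big(Dg\,2^{Dg}+gk\,2^k\big)\Big)\le2^{Cg}$$
for large $C$. ∎

### B.3 Proof of Theorem 4.1

Take $C,k_0,\gamma$ from Proposition 4.3 with $\delta/4$ in place of $\delta$. Given $n$ and $s$, let $g$ be the largest power of two not exceeding $\delta\log s/(4C)$, and put
$$k=\Big\lfloor\frac{\delta}{8C^2}\log\frac{n}{\log s}\Big\rfloor.$$
Since $s\ge n$, we have $g\ge\delta\log s/(8C)\ge Ck$.

We have $n/\log s\ge1/c$. For sufficiently small $c$, it follows that $k\ge k_0$, that $2^{-\gamma gk}\le\delta/4$, and that
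$$\gamma gk\ge c\log s\cdot\log(n/\log s).$$
Also, the number $n_0$ of variables of $P_{k,g}$ satisfies
$$n_0\le4^kg\le(n/\log s)^{1/4}\log s\le c^{3/4}n\le\delta n/4.$$

Let $P$ consist of $\lfloor n/n_0\rfloor$ independent copies $X^{(1)},X^{(2)},\dots$ of $P_{k,g}$, with all remaining variables equal to zero. It is uniform on at most $2^{\delta n}$ points. It has a deterministic PC of size $O(n2^{Cg})=O(ns^{\delta/4})$. Since $n\le s^{1/(1+\delta)}\le s^{1-\delta/2}$, this size is at most $s$ for large $n$.

Finally, let $Q$ be a tree of size at most $s^{c\log(n/\log s)}\le2^{\gamma gk}$. We may assume that $Q$ is positive on the support of $P$, since otherwise its log-loss is infinite. By the chain rule,
$$n\,\mathcal L_P(Q)\ge\sum_a\mathbb E\log\frac1{Q(X^{(a)}\mid X^{(1)},\dots,X^{(a-1)})}.$$

Fix the earlier copies. The conditional marginal of $Q$ on copy $a$ is computed by a tree no larger than $Q$, while $X^{(a)}$ still has law $P_{k,g}$. By Proposition 4.3, each term is at least $(1-\delta/4)^2n_0$.

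The copies cover at least $(1-\delta/4)n$ variables. Therefore
$$\mathcal L_P(Q)\ge(1-\delta/4)^3\ge1-\delta.\qquad∎$$
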